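\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}

\newcommand{\opt}{\textnormal{\textsc{opt}}}
\newcommand{\w}{\omega}

\title{Present-Biased Optimization without Sunflowers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A \emph{present-biased} agent builds a solution one element at a time, and makes a new plan after each step, scaling all postponed costs by a factor~$\beta$. Fomin, Fraigniaud, and Golovach (2021) used the sunflower lemma to prove that, for $d$-hitting set with $\beta<1$ and $\alpha$-approximate minimal plans, the agent's cost ratio is at most $\alpha\, d!\,(\frac{\alpha}{\beta}\opt)^d$. We prove this theorem by one short induction on~$d$, which uses no external result and does not count the agent's steps. The induction bounds the weight of the \emph{union of all plans}, and gives the stronger ratio $d\,(\frac{\alpha}{\beta})^d\,\opt^{d-1}$. The exponent $d-1$ is optimal for every $\alpha>1$. We also derive the three general upper bounds of the same paper from one telescoping inequality. For maximization with $\beta>1$, we lower the exponential bound to~$\beta$ when the agent starts each plan with its heaviest element.
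\end{abstract}

\section{Introduction}

An agent has \emph{present bias} if it weighs the cost of what it does now differently from the cost of what it leaves for later. Following Akerlof~\cite{Akerlof91}, one models this by multiplying every postponed cost by a constant~$\beta$. Such an agent may keep abandoning its plans, and Kleinberg and Oren~\cite{KO14} showed that the resulting loss can be arbitrarily large when the agent looks for a path in a graph.

Fomin, Fraigniaud, and Golovach~\cite{FFG} carried the model over to combinatorial optimization. At each step, their agent selects a \emph{plan}, that is, a way to complete its partial solution. It pays for one element of the plan, and then plans again. The \emph{cost ratio} compares the final solution with the optimum~$\opt$.

For a concrete case, think of an agent with a list of questions, each of which can be answered by at most $d$ experts. Every expert charges a fixed fee. Each morning the agent selects a team able to answer the remaining questions, and consults only its cheapest member. This is the \emph{$d$-hitting set} problem. The team may change completely from one day to the next, so it is not clear that the total bill is bounded independently of the number of questions. Yet Theorem~8 of~\cite{FFG} states that, for $\beta<1$ and inclusion-wise minimal plans whose biased cost is within a factor $\alpha$ of the best, the cost ratio $\varrho_\alpha$ satisfies
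\begin{equation}\label{eq:FFG}
\varrho_\alpha\leq \alpha\, d!\,\Big(\frac{\alpha}{\beta}\,\opt\Big)^{d}.
\end{equation}
This is the main technical theorem of~\cite{FFG}. Its proof assigns a private set to every step, and applies the sunflower lemma of Erd\H{o}s and Rado~\cite{ER60} to these sets. It then excludes sunflowers with an empty core and with a nonempty core by separate arguments. The resulting bound on the number of steps is finally multiplied by a bound on the cost of one step.

\begin{question}\label{q:main}
Is there a direct reason why an agent solving $d$-hitting set cannot spend much, however often it changes its plan?
\end{question}

\subsection{Our Results}

\paragraph{Hitting \& underestimation.}
We answer Question~\ref{q:main} by comparing every plan with the first one. A later plan consists of elements kept from the first plan, together with a replacement for each element~$u$ that was dropped. A replacement for $u$ has to hit the sets containing $u$ without using~$u$, and this is a $(d-1)$-hitting set problem. So, if plans weigh at most~$K$, then the largest possible weight $f(d)$ of their union satisfies
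\[
f(d)\leq K+K\,f(d-1).
\]
Taking $K=\frac{\alpha}{\beta}\opt$ proves~\eqref{eq:FFG}, with a factor $\alpha\,(d-1)!\,\opt$ to spare. The complete argument is in Section~\ref{sec:proof}. It needs no private sets, no sunflowers, and no bound on the number of steps.

\paragraph{Tightness.}
For every $\alpha>1$, we construct instances with cost ratio $\Omega(\opt^{d-1})$. The recurrence therefore gives the right dependence on $\opt$ for approximate plans.

\paragraph{General problems.}
The other headline results of~\cite{FFG}, Theorems~4 and~5, concern arbitrary optimization problems. Their original proofs are already short inductions in a task graph. We obtain all three bounds by summing one inequality, without building that graph. For the maximizing agent as defined in~\cite{FFG}, which starts with a heaviest element, a similar summation gives ratio~$\beta$ in place of an exponential bound. Table~\ref{tab:summary} lists the bounds side by side.

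\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{r|c|c|}
 & \cite{FFG} & this paper\\
\hline
$d$-hitting set, $\beta<1$ & $\alpha\,d!\,(\frac{\alpha}{\beta})^d\,\opt^{d}$ & $d\,(\frac{\alpha}{\beta})^d\,\opt^{d-1}$ \ [Thm~\ref{thm:hitting}]\\
\hline
minimization, $\beta>1$ & $\beta$ & $\beta$ \ [Thm~\ref{thm:general}(i)]\\
\hline
maximization, $\beta<1$ & $1/\beta$ & $1/\beta$ \ [Thm~\ref{thm:general}(ii)]\\
\hline
maximization, $\beta>1$ & $\beta^{c}$ & $\beta^{c-1}$ \ [Thm~\ref{thm:general}(iii)]\\
\hline
the same, heaviest element first & $\beta^{c}$ & $\beta$ \ [Thm~\ref{thm:heaviest}]\\
\hline
\end{tabular}
\caption{\sl Old and new upper bounds on the cost ratio. Here $c$ is the weight of the agent's solution.}
\label{tab:summary}
\end{table}

\subsection{Related Work}

The model comes from~\cite{FFG}, and so does the observation that each plan weighs at most $\frac{\alpha}{\beta}\opt$. We reprove the latter in one line. We know of no earlier proof of~\eqref{eq:FFG} other than the original one. Later work on present bias, such as~\cite{DFI21,HS23,BDIS26}, deals with the graph model of~\cite{KO14}. In that model, Kleinberg, Oren, and Raghavan~\cite{KOR16} proved the counterpart of Theorem~\ref{thm:general}(i) in their Claim~A.2, and the counterpart of Theorem~\ref{thm:general}(ii) in their study of rewards. Our proof of Theorem~\ref{thm:general} only condenses the arguments of~\cite{FFG,KOR16}.

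The closest combinatorial result is due to Damaschke~\cite{Dam06}. He showed that, in one fixed family of sets of size at most~$d$, the union of all minimal hitting sets of size at most $k$ has $O(k^d)$ elements. Damaschke and Molokov~\cite{DM09} refined this estimate. Lemma~\ref{lem:union} is a weighted bound of the same kind, in which the family is allowed to shrink. Its basic move, branching on an element of a small hitting set and deleting that element from the sets containing it, is classical. It occurs in the proof of the sunflower lemma~\cite{ER60}, and a similar branching underlies Monien's representative families~\cite{Monien85}. Erd\H{o}s and Rado have to build their hitting set from a maximal disjoint subfamily, which is where the factor $d!$ arises. Here the first plan is already a hitting set, and we apply the branching to the plans themselves.

One could also keep the private sets of~\cite{FFG} and replace the sunflower lemma by Frankl's skew two-families theorem~\cite{Frankl82}. This improves the dependence on~$d$, but imports an algebraic theorem, and still bounds only the number of steps. The agent of Theorem~\ref{thm:lower} makes $\Omega(\opt^d)$ steps, so charging $\alpha\,\opt$ to each step cannot give the exponent $d-1$.

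\section{Procrastination under hitting problems}

We first fix the model. We then prove the upper bound, and finally show that its exponent cannot be lowered.

\subsection{Model and Notation}\label{sec:model}

An instance consists of a finite set $V$, a family of feasible subsets of~$V$, and weights $\w(v)$ for $v\in V$. As in the proofs of~\cite{FFG}, weights are positive integers. We write $\w(S)=\sum_{v\in S}\w(v)$. The feasible family is closed under supersets for minimization, and under subsets for maximization.

Every nonempty set $S\subseteq V$ has a designated \emph{first element}~$x$. For $\beta>0$, its \emph{biased cost} is
\[
c_\beta(S)=\w(x)+\beta\,\w(S\setminus\{x\}),
\]
and we put $c_\beta(\varnothing)=0$. Thus $c_\beta(S)$ always lies between $\w(S)$ and $\beta\,\w(S)$. In the definitions of~\cite{FFG}, the first element is a lightest one for minimization, and a heaviest one for maximization. Theorems~\ref{thm:hitting} and~\ref{thm:general} hold for every choice of first elements.

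\paragraph{Planning.}
Suppose that the agent has selected $A_i=\{x_1,\dots,x_{i-1}\}$. It stops if $A_i$ is feasible (for minimization), or maximal feasible (for maximization). Otherwise, call $S\subseteq V\setminus A_i$ a \emph{completion} at step~$i$ if $A_i\cup S$ is feasible. The agent chooses a nonempty completion~$S_i$, its \emph{plan}, and selects the first element $x_i$ of~$S_i$. An \emph{exact} agent chooses a completion of best biased cost. For minimization and $\alpha\geq1$, an \emph{$\alpha$-approximate} agent chooses one whose biased cost is at most $\alpha$ times the least. All ties are broken arbitrarily.

Let $p$ be the number of steps, which we assume positive, and let $c=\sum_{i=1}^p\w(x_i)$. The cost ratio is $c/\opt$ for minimization, and $\opt/c$ for maximization. We denote by $O_i$ a completion of optimal true weight at step~$i$, and set $\opt_i=\w(O_i)$. In particular, $\opt_1=\opt\geq 1$ and $\opt_{p+1}=0$.

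\paragraph{The $d$-hitting set problem.}
Here we are given a family $\Sigma$ of nonempty subsets of $V$, each of size at most~$d$. A set is feasible if it \emph{hits}~$\Sigma$, that is, meets every member of~$\Sigma$. A hitting set is \emph{minimal} if none of its proper subsets is a hitting set. As in the proof of~\cite[Theorem~8]{FFG}, the agent \emph{avoids superfluous choices}, which means that its plans are minimal completions. Its approximation guarantee may refer either to all completions or to the minimal ones only. Since $O_i$ is minimal, both readings give $c_\beta(S_i)\leq\alpha\,c_\beta(O_i)$, and this is all we use.

\subsection{The Union of All Plans}\label{sec:proof}

\begin{lemma}\label{lem:union}
Let $K\geq 0$, and let $\Sigma_1\supseteq\dots\supseteq\Sigma_p$ be families of subsets of $V$ of size at most~$d$. For each~$i$, let $S_i$ be a minimal hitting set of $\Sigma_i$ with $\w(S_i)\leq K$. Then
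\[
\w(S_1\cup\dots\cup S_p)\leq K+K^2+\dots+K^d.
\]
\end{lemma}

\begin{proof}
We use induction on~$d$. The case $p=0$ is trivial. If $d=0$, then every $\Sigma_i$ is empty, because the empty set cannot be hit. Hence every $S_i$ is empty, and both sides are zero.

Let $d,p\geq1$. For each $i$ and each $u\in S_1\setminus S_i$, put
\[
\Sigma_i^u=\{X\setminus\{u\}\mid u\in X\in\Sigma_i\}.
\]
As $u\notin S_i$, the set $S_i$ hits $\Sigma_i^u$, and so it contains a minimal hitting set $S_i^u$ of~$\Sigma_i^u$. We claim that
\begin{equation}\label{eq:split}
S_i=(S_i\cap S_1)\;\cup\bigcup_{u\in S_1\setminus S_i}S_i^u.
\end{equation}
Indeed, each $X\in\Sigma_i\subseteq\Sigma_1$ contains some $u\in S_1$, and then either $u\in S_i\cap S_1$, or $S_i^u$ meets~$X$. So the right-hand side is a subset of $S_i$ that hits~$\Sigma_i$, and it equals $S_i$ by minimality.

Now fix $u\in S_1$. The families $\Sigma_i^u$, over the indices $i$ with $u\notin S_i$, form a decreasing chain, and their members have size at most $d-1$. Also $\w(S_i^u)\leq K$. By induction, the union of these sets $S_i^u$ weighs at most $K+\dots+K^{d-1}$. There are $|S_1|\leq\w(S_1)\leq K$ choices of~$u$, so~\eqref{eq:split} gives
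\[
\w(S_1\cup\dots\cup S_p)\leq \w(S_1)+K\,(K+\dots+K^{d-1})\leq K+K^2+\dots+K^d. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:hitting}
Let $\alpha\geq1$ and $0<\beta<1$. On every instance of $d$-hitting set, an $\alpha$-approximate agent avoiding superfluous choices has cost ratio
\[
\varrho_\alpha\;\leq\; d\,\Big(\frac{\alpha}{\beta}\Big)^{d}\opt^{d-1}\;\leq\;\alpha\,d!\,\Big(\frac{\alpha}{\beta}\,\opt\Big)^{d}.
\]
\end{theorem}

\begin{proof}
Let $\Sigma_i$ consist of the members of $\Sigma$ that are not yet hit before step~$i$. These families form a decreasing chain, and the plan $S_i$ is a minimal hitting set of~$\Sigma_i$. A set hitting $\Sigma$ also hits~$\Sigma_i$, so $\opt_i\leq\opt$, and
\[
\beta\,\w(S_i)\leq c_\beta(S_i)\leq\alpha\,c_\beta(O_i)\leq\alpha\,\opt_i\leq\alpha\,\opt.
\]
Thus Lemma~\ref{lem:union} applies with $K=\frac{\alpha}{\beta}\opt\geq1$. Every selected element belongs to a plan, so $c\leq K+\dots+K^d\leq dK^d$. Dividing by $\opt$ gives the first inequality. The second holds because $d\leq d!$ and $\alpha\,\opt\geq1$.
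\end{proof}

\paragraph{Remark.}
The minimality assumption cannot be removed, either here or in~\cite{FFG}. Let $\Sigma$ consist of one set of $d$ elements of weight~$h$, where $1+\beta h<h$, and let $V$ contain $n$ more elements of weight~$1$. An exact agent allowed to make superfluous choices selects all $n$ of them, although $\opt=h$. In contrast, zero weights may be allowed for the lightest-first agent of~\cite{FFG}, provided $\opt>0$ and the guarantee is applied to a minimal optimal completion~$O_i$. A plan containing an element of weight zero yields a free step, and we apply Lemma~\ref{lem:union} to the other plans only.

\subsection{Worst-Case Hitting Instances}

The following construction is not needed for the upper bound. It shows that bounding the agent's solution by the union of its plans loses nothing in the exponent.

\begin{theorem}\label{thm:lower}
Let $d\geq2$, $\alpha>1$, and $0<\beta<1$, and put $\gamma=2+\frac{d}{\alpha-1}$. There are instances of $d$-hitting set with arbitrarily large $\opt$ on which some $\alpha$-approximate agent avoiding superfluous choices has cost ratio at least $\opt^{d-1}/\gamma^d$.
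\end{theorem}

\begin{proof}
Let $b$ be a positive integer, and let $m=\lceil db/(\alpha-1)\rceil$. All weights are~$1$, and $\Sigma$ has two kinds of members:
\begin{itemize}
\item for each word $z\in\{1,\dots,b\}^d$, the set $X_z$ of its $d$ nonempty prefixes;
\item $m$ pairwise disjoint \emph{extra} sets, each made of $d$ new elements.
\end{itemize}
Let $R$ consist of one element from each extra set. The one-letter words together with $R$ hit~$\Sigma$, and $\Sigma$ has $b+m$ pairwise disjoint members. Hence $\opt=b+m\leq\gamma b$.

We show that the agent can select all words of length $d$, in lexicographic order. When the turn of $z=z_1\cdots z_d$ comes, the sets not yet hit are the extra sets and the sets $X_y$ with $y\geq z$. Consider the plan
\[
P_z=R\cup\{z\}\cup\{z_1\cdots z_{t-1}a\mid 1\leq t\leq d,\ z_t<a\leq b\},
\]
with first element~$z$. It meets $X_z$ only in~$z$. For $y>z$, it meets $X_y$ exactly in the prefix of $y$ ending at the first position where $y$ and $z$ differ. So every remaining set is hit exactly once. Since every element of $P_z$ lies in a remaining set, $P_z$ is a minimal completion.

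We have $|P_z|\leq m+db\leq\alpha m$, while every completion $S$ has at least $m$ elements. Therefore
\[
c_\beta(P_z)\leq 1-\beta+\beta\alpha m\leq\alpha\,(1-\beta+\beta m)\leq\alpha\,c_\beta(S),
\]
and the plan is allowed. After the last word, the agent finishes optimally by selecting the elements of~$R$. It pays at least $b^d\geq(\opt/\gamma)^d$ in total.
\end{proof}

\section{General problems with under/overestimation}

We now turn to exact agents and arbitrary problems. The next theorem contains Theorems~4 and~5 of~\cite{FFG}. Since the rule for first elements is arbitrary, it covers both the agent defined there and the task-graph agent used in the proofs there, which starts each plan with the element giving the best biased cost.

\begin{theorem}\label{thm:general}
The cost ratio of an exact agent is at most
\begin{itemize}
\item[(i)] $\beta$, for minimization with $\beta>1$;
\item[(ii)] $1/\beta$, for maximization with $\beta<1$;
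\item[(iii)] $\beta^{c-1}$, for maximization with $\beta>1$.
\end{itemize}
\end{theorem}

\begin{proof}
The set $S_i\setminus\{x_i\}$ is a completion at step $i+1$. For minimization, this gives
\[
\w(x_i)+\beta\,\opt_{i+1}\leq c_\beta(S_i)\leq c_\beta(O_i),
\]
and for maximization both inequalities are reversed. Recall that $c_\beta(O_i)$ lies between $\opt_i$ and $\beta\,\opt_i$. In case~(i) we get $\w(x_i)\leq\beta\,(\opt_i-\opt_{i+1})$, which sums to $c\leq\beta\,\opt$. In case~(ii) we get the reverse inequality, which sums to $c\geq\beta\,\opt$. In case~(iii) we get $\w(x_i)\geq\opt_i-\beta\,\opt_{i+1}$. Multiplying by $\beta^{i-1}$ and summing yields $\opt\leq\sum_{i=1}^p\beta^{i-1}\w(x_i)\leq\beta^{c-1}c$, because $p\leq c$.
\end{proof}

For the maximizing agent defined in~\cite{FFG}, it is better to telescope the biased costs.

\begin{theorem}\label{thm:heaviest}
For maximization with $\beta>1$, if the first element of every set is a heaviest one, then the cost ratio of an exact agent is at most~$\beta$.
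\end{theorem}

\begin{proof}
Put $S_{p+1}=\varnothing$, which is the only completion once the agent has stopped. For $i\leq p$, the set $T=S_i\setminus\{x_i\}$ is a completion at step $i+1$, and none of its elements is heavier than~$x_i$. Hence
\[
c_\beta(S_{i+1})\geq c_\beta(T)\geq\beta\,\w(T)-(\beta-1)\,\w(x_i)=c_\beta(S_i)-\beta\,\w(x_i).
\]
Summing over $i$ gives $\beta c\geq c_\beta(S_1)\geq c_\beta(O_1)\geq\opt$.
\end{proof}

\paragraph{Remark.}
The exponential lower bound in~\cite[Theorem~6]{FFG} evaluates a plan by putting its lightest element first. It therefore concerns the task-graph agent. By Theorem~\ref{thm:heaviest}, it does not extend to the heaviest-first agent.

\section{Conclusion}

The bound for $d$-hitting set rests on three facts only: plans are minimal, plans are light, and the family of sets still to be hit can only shrink. Present bias enters solely through the value of~$K$. The same proof therefore applies to an agent that selects several elements of its plan at once, or whose degree of bias varies within $[\beta,1]$ from step to step.

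For fixed $d\geq 2$, $\beta<1$, and $\alpha>1$, Theorems~\ref{thm:hitting} and~\ref{thm:lower} show that the worst cost ratio has order $\opt^{d-1}$. The lower bound uses the slack provided by $\alpha>1$, and we make no claim of tightness for exact agents. It would also be interesting to know which other problems admit a decomposition like~\eqref{eq:split}, in which a change of plan reduces to a few simpler instances.

\begin{thebibliography}{99}

\bibitem{Akerlof91}
G.~A. Akerlof.
Procrastination and obedience.
\emph{American Economic Review}, 81(2):1--19, 1991.

\bibitem{BDIS26}
T.~Belova, Y.~Dementiev, A.~Ignatiev, and D.~Sagunov.
Structural approach to guiding a present-biased agent.
arXiv:2601.07763, 2026.

\bibitem{Dam06}
P.~Damaschke.
Parameterized enumeration, transversals, and imperfect phylogeny reconstruction.
\emph{Theoretical Computer Science}, 351(3):337--350, 2006.

\bibitem{DM09}
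P.~Damaschke and L.~Molokov.
The union of minimal hitting sets: Parameterized combinatorial bounds and counting.
\emph{Journal of Discrete Algorithms}, 7(4):391--401, 2009.

\bibitem{DFI21}
Y.~Dementiev, F.~V. Fomin, and A.~Ignatiev.
Inconsistent planning: When in doubt, toss a coin!
arXiv:2112.03329, 2021.

\bibitem{ER60}
P.~Erd\H{o}s and R.~Rado.
Intersection theorems for systems of sets.
\emph{Journal of the London Mathematical Society}, 35:85--90, 1960.

\bibitem{FFG}
F.~V. Fomin, P.~Fraigniaud, and P.~A. Golovach.
Present-biased optimization.
In \emph{Proc.\ AAAI}, 2021. Theorem numbers refer to the full version, arXiv:2012.14736.

\bibitem{Frankl82}
P.~Frankl.
An extremal problem for two families of sets.
\emph{European Journal of Combinatorics}, 3(2):125--127, 1982.

\bibitem{HS23}
J.~Halpern and A.~Saraf.
Chunking tasks for present-biased agents.
arXiv:2309.13244, 2023.

\bibitem{KO14}
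J.~Kleinberg and S.~Oren.
Time-inconsistent planning: A computational problem in behavioral economics.
In \emph{Proc.\ ACM EC}, 2014. arXiv:1405.1254.

\bibitem{KOR16}
J.~Kleinberg, S.~Oren, and M.~Raghavan.
Planning problems for sophisticated agents with present bias.
In \emph{Proc.\ ACM EC}, 2016. arXiv:1603.08177.

\bibitem{Monien85}
B.~Monien.
How to find long paths efficiently.
\emph{Annals of Discrete Mathematics}, 25:239--254, 1985.

\end{thebibliography}

\end{document}
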